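# Nonmetric Multidimensional Scaling: Approximating the Global Minimum in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Summary

Nonmetric multidimensional scaling constructs $n$ points in $\Re^p$ from a ranking of all pairs of objects. We study the strain criterion, standardized by the variation of the disparities. For every ranking, every $p\le n-2$, and every fixed $\epsilon>0$, applying classical scaling to polynomially many predetermined sequences of scores yields a value at most $1+\epsilon$ times the global minimum, plus $\epsilon$. Combined with a known metric algorithm, these sequences also yield a randomized additive approximation scheme for Kruskal's stress in fixed dimension. For strain in fixed dimension, the running time becomes polynomial in $1/\epsilon$ if the tie classes are evenly spread over the objects, the minimum is at most $4/5$, and a minimizer has a fixed eigengap. Under such an eigengap, independent noisy dissimilarities with no atypical object can be scaled to error $O(n^{b-1/2})$ in polynomial time, with high probability, for any $b>0$. In the worst case, error $n^{-b}$ is NP-hard to attain for every $p$ and $b$, even with an eigengap. The reduction is deterministic if ties are allowed and randomized otherwise.

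## 1 Introduction

Shepard (1962) and Kruskal (1964) introduced *nonmetric* multidimensional scaling (MDS), which uses only the rank order of the dissimilarities. The optimization problems that define it are not convex, and implementations from Takane, Young, and de Leeuw (1977) to Damrich and Kobak (2026) rely on local search. Classical MDS is different: one spectral decomposition minimizes its strain criterion globally.

Trosset (1998, 2002) connected the two by eliminating the configuration and minimizing strain as a function of order-constrained disparities. He developed methods for finding local solutions and regarded the $O(n^2)$ variables as a cost of the formulation. We show that the same variable reduction leads to approximate *global* solutions. The disparities are numerous, but order constraints leave them so little freedom that they can be searched exhaustively.

A dissimilarity matrix is symmetric and nonnegative, with zero diagonal. Let $m=n(n-1)/2$.

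**Definition 1** *A ranking is an ordered partition of the $m$ pairs of objects into at least two classes. It is untied if each class contains one pair. Its cone $\mathcal M$ consists of the dissimilarity matrices that are constant on each class and nondecreasing from class to class.*

The entries of $\Delta\in\mathcal M$, called disparities, play the role of squared distances. We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\bar\delta$ for the mean disparity. Set
$$u=1_n/\sqrt n,\qquad J=I-uu',\qquad E=1_n1_n'-I,\qquad T_\Delta=-J\Delta J .$$
Thus $T_\Delta=2\tau(\Delta)$, where $\tau$ is the double-centering operator.

Let $\Omega_n(p)$ denote the positive semidefinite matrices of rank at most $p$, and let $r_p(\Delta)$ be the distance from $T_\Delta$ to $\Omega_n(p)$. Classical MDS computes a nearest matrix, and (Mardia, 1978; Trosset, 2002)
$$r_p(\Delta)^2=\|T_\Delta\|^2-\Phi(T_\Delta),\qquad \Phi(T)=\sum_{i=1}^p\max(\lambda_i(T),0)^2, \tag{1}$$
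where $\lambda_1\ge\cdots\ge\lambda_n$ are eigenvalues. In Trosset's notation, $r_p^2=4F_p\circ\tau$.

**Definition 2** *Let $v(\Delta)=\|\Delta-\bar\delta E\|$. If $v(\Delta)>0$, then the standardized strain of $\Delta$ is $\sigma_p(\Delta)=r_p(\Delta)/v(\Delta)$.*

Assuming throughout that $1\le p\le n-2$, we study the problem
$$\begin{array}{ll}\text{minimize}&\sigma_p(\Delta)\\ \text{subject to}&\Delta\in\mathcal M,\quad v(\Delta)>0,\end{array} \tag{2}$$
and denote its global minimum by $\sigma_p^*$. Dividing by $v$ excludes both the zero matrix and the regular simplex. A linear normalization, which keeps the feasible set convex as in Trosset (2002), is treated in Corollary 1.

We know of no earlier polynomial-time method that approaches the global minimum of a nonmetric criterion for arbitrary rankings in a prescribed dimension. Convex formulations, e.g. Agarwal et al. (2007), give up control of the dimension. The approximation schemes of Demaine et al. (2021) and Anderson, Bakshi, and Hopkins (2025) are metric: they take numerical dissimilarities as given. Hardness is known for metric criteria (Cayton and Dasgupta, 2006) and for satisfying a partial list of comparisons on a line (McFee and Lanckriet, 2011). In Problem (2), by contrast, the ranking is complete and the metric subproblem is easy.

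In Section 2 we cover the order constraints by a net of polynomial size. In Section 3 we use the net to approximate the global minima of strain, in any dimension, and of Kruskal's stress, in fixed dimension.

In Section 4 we show that, near a well-fitting solution with an eigengap, nonconvexity is confined to a subspace. Its dimension depends on $p$, the gap, and how evenly the classes are spread, but not on $n$. With these parameters fixed, we obtain a fully polynomial scheme. Section 5 applies it to untied noisy data. Section 6 shows that no such scheme exists for general rankings unless P = NP, and Section 7 discusses what remains open.

We treat spectral decompositions and projections onto explicit convex sets as exact. Both can be computed to exponentially small error in polynomial time.

## 2 Covering the Order Constraints

Both $r_p$ and $v$ are positively homogeneous and 1-Lipschitz. Hence, if $v(\Delta)=1$ and $\|\Delta'-\Delta\|\le\eta\le1/2$, then
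$$\sigma_p(\Delta')\le\frac{\sigma_p(\Delta)+\eta}{1-\eta}\le\sigma_p(\Delta)+2\eta\,(1+\sigma_p(\Delta)). \tag{3}$$

**Lemma 1** *(a) Every dissimilarity matrix satisfies $\bar\delta\sqrt{n-1-p}\le r_p(\Delta)+v(\Delta)$.*

*(b) Problem (2) has a global minimizer with $v(\Delta)=1$ and $\bar\delta\le n+1$.*

*(c) If the ranking is untied, then $\sigma_p^*\le1/\sqrt2$.*

**Proof:** Because $T_E=J$, we have $r_p(\bar\delta E)=\bar\delta\sqrt{n-1-p}$, and (a) follows by Lipschitz continuity.

Let $A$ be the 0/1 indicator matrix of the last class. Then $v(A)\ge1$ and $r_p(A)\le n$, so $\sigma_p^*\le n$. By (a), we may restrict Problem (2) to the compact set on which $v=1$ and $\bar\delta\le n+1$. This proves (b).

If the last class is one pair, then the nonzero eigenvalues of $T_A$ are $1$ and $-(1-2/n)$. Hence $\sigma_p(A)^2=(1-2/n)^2/(2-2/m)\le1/2$. □

The next construction adapts the geometric histograms of Birgé (1987). That monotone functions have small covering numbers goes back to Birman and Solomyak (1967).

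List the pairs in any order consistent with the ranking. The first $\lfloor m/2\rfloor$ pairs form the lower half and the rest form the upper half. The *depth* of a pair is its position counted from the outer end of its half, so the first and last pairs have depth 1.

Given $0<\theta\le1/2$, cut each half into *$\theta$-blocks*, working outward from the middle. If the deepest remaining pair has depth $t$, then the next block consists of the $\lceil\theta t\rceil$ deepest remaining pairs. There are $O(\theta^{-1}\log n)$ blocks, and a pair of depth $t$ lies in a block whose size $N$ satisfies
$$\theta t\le N<1+2\theta t. \tag{4}$$

**Lemma 2** *Given $\Delta\in\mathcal M$, construct $\Delta'$ by replacing each disparity with the deepest disparity in its $\theta$-block. Then $\|\Delta-\Delta'\|\le2\sqrt\theta\,v(\Delta)$.*

**Proof:** Let $\mu$ be the first disparity in the upper half. It is a median, hence within one standard deviation of $\bar\delta$, and so
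$$\|\Delta-\mu E\|^2\le2v(\Delta)^2. \tag{5}$$
In either half, let $a_1\ge a_2\ge\cdots$ be the absolute deviations from $\mu$, indexed by depth and continued by zeros. Let $a_t'\le a_t$ be those of $\Delta'$.

The difference $a_t^2-a_t'^2$ is a sum of terms $a_s^2-a_{s+1}^2$. The term with index $s$ occurs only if $t$ shares a block with $s$ and is not its deepest member. By (4), there are at most $2\theta s$ such $t$. Therefore
$$\sum_t(a_t-a_t')^2\le\sum_t(a_t^2-a_t'^2)\le2\theta\sum_s s\,(a_s^2-a_{s+1}^2)=2\theta\sum_ta_t^2 .$$
Sum over both halves and apply (5). □

**Theorem 1** *For $0<\eta\le1/2$, one can list a set $\mathcal N_\eta\subset\mathcal M$ in time*
$$(n/\eta)^{O(\eta^{-1}\log(1/\eta))}$$
*such that every $\Delta\in\mathcal M$ with $v(\Delta)\le1$ and $\bar\delta\le n+1$ is within distance $\eta$ of $\mathcal N_\eta$. Apart from averaging over ties, the sequences of disparities in $\mathcal N_\eta$ depend only on $n$ and $\eta$.*

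**Proof:** We alter $\Delta$ in three steps.

1. Apply Lemma 2 with $\theta=\eta^2/64$. This moves $\Delta$ by at most $\eta/4$.
2. By (5), the absolute deviations from $\mu$ are at most 1. Round each one down to zero or to a level $(1-\eta/8)^j$, where $j=0,1,\dots$ stops at the first level below $\eta/(8n)$. This moves the matrix by at most $\sqrt2\,\eta/8+\eta/8<\eta/2$.
3. Note that $0\le\mu\le2\bar\delta\le2n+2$. Add a constant to all disparities so as to round $\mu$ up to a multiple of $\eta/(4n)$. This moves the matrix by at most $\eta/4$.

The result is nonnegative, nondecreasing along the list, and within $\eta$ of $\Delta$.

Let $\Lambda=\log(n/\eta)$. Each half of the result is a monotone assignment of $O(\Lambda/\eta)$ levels to $O(\Lambda/\eta^2)$ blocks. Because $\binom{x+y}{x}\le(e(x+y)/x)^x$, there are $\exp O(\Lambda\eta^{-1}\log(1/\eta))$ such assignments. There are $O(n^2/\eta)$ choices for the rounded median.

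List all nonnegative matrices of this form and average each over the classes of the ranking. Averaging is an orthogonal projection that fixes $\Delta$ and maps the listed matrices into $\mathcal M$, so it preserves the bound $\eta$. □

## 3 Global Optimization by Variable Reduction

Variable reduction allows us to evaluate $\sigma_p$ at each point of the net by one spectral decomposition. We thereby obtain a guarantee that needs no assumption about the ranking.

**Theorem 2** *Let $0<\epsilon\le1$. For every ranking and every $1\le p\le n-2$, the best nonconstant $\hat\Delta\in\mathcal N_{\epsilon/2}$ satisfies*
$$\sigma_p(\hat\Delta)\le(1+\epsilon)\,\sigma_p^*+\epsilon .$$
*It can be found in time $(n/\epsilon)^{O(\epsilon^{-1}\log(2/\epsilon))}$.*

**Proof:** Apply Theorem 1 to the minimizer in Lemma 1(b), then apply (3). □

Neither the net nor the exponent depends on $p$. The net also applies to the convex feasible sets considered by Trosset (2002).

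**Corollary 1** *Fix $p$ and $\epsilon>0$. Let $\mathcal C$ be a nonempty closed convex subset of $\{\Delta\in\mathcal M:\bar\delta=1\}$ onto which one can project in polynomial time. In polynomial time one can find $\hat\Delta\in\mathcal C$ such that*
$$r_p(\hat\Delta)^2\le r_p(\Delta)^2+\epsilon\,(1+v(\Delta)^2)\quad\text{for every }\Delta\in\mathcal C .$$

**Proof:** Project the sets $s\,\mathcal N_\eta$ onto $\mathcal C$, for powers of two $1\le s\le2n^2$, and keep the projection with the smallest $r_p$.

Given $\Delta\in\mathcal C$, we have $v(\Delta)\le n^2$. Let $s$ be the least power of two with $s\ge\max(1,v(\Delta))$. Because projection is nonexpansive, one of the candidates is within $\eta s$ of $\Delta$.

Write $\Delta=E+H$. Then $\operatorname{tr}(JHJ)=0$, so (1) becomes
$$r_p(\Delta)^2=n-1+\|JHJ\|^2-\Phi(J-JHJ),$$
and likewise for the candidate. The functions $\|JHJ\|$ and $\Phi(J-JHJ)^{1/2}$ are 1-Lipschitz in $H$. At $\Delta$ they are at most $s$ and $s+\sqrt p$, respectively. Thus the two values of $r_p^2$ differ by at most $\eta s^2(6+2\sqrt p)$. Since $s^2\le4(1+v(\Delta)^2)$, it suffices to take $\eta$ a small multiple of $\epsilon/\sqrt p$. □

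Next, let $D(X)$ be the distance matrix of a configuration $X$ in $\Re^p$. Kruskal's (1964) stress is
$$S(X)=\min_{\Delta\in\mathcal M}\|D(X)-\Delta\|/\|D(X)\| .$$
Here the metric subproblem is itself hard, so we use Theorem 1.1 of Anderson, Bakshi, and Hopkins (2025). Given $\Delta$ with $B$-bit entries and $0<\zeta<1$, their algorithm runs in time $B^{\mathrm{poly}(p,1/\zeta)}\mathrm{poly}(n)$. With probability at least 0.99, it returns $X$ such that
$$\|D(X)-\Delta\|^2\le\min_{X'}\|D(X')-\Delta\|^2+\zeta\|\Delta\|^2 .$$

**Corollary 2** *For fixed $p$ and $\epsilon>0$, a randomized polynomial-time algorithm finds, for any ranking and with probability at least 0.99, a configuration $X$ with $S(X)\le\inf S+\epsilon$.*

**Proof:** The infimum $S^*$ is the sine of the smallest angle between $\mathcal M$ and the cone of $p$-dimensional distance matrices. Hence some $\Delta\in\mathcal M$ with $\|\Delta\|=1$ is at distance $S^*$ from that cone.

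Choose a rational $\eta\le\min(\epsilon/5,1/2)$. Some $\Delta'\in\mathcal N_\eta$ is within $\eta$ of $\Delta$, so its distance from the cone is at most $(S^*+4\eta)\|\Delta'\|$.

Run the metric algorithm with $\zeta=\eta^2$ on every member of $\mathcal N_\eta$, after clearing denominators. Evaluate $S$ by isotonic regression and keep the best configuration. If the run on $\Delta'$ succeeds, then its output satisfies
$$S(X)\le\|D(X)-\Delta'\|/\|\Delta'\|\le S^*+5\eta .$$
If that output has $D(X)=0$, then $S^*+5\eta\ge1$ and any configuration suffices. □

## 4 Directions of Nonconvexity

The cost of Theorem 2 is exponential in $1/\epsilon$. We now use the net only to reach a fixed accuracy, then exploit convexity. Two parameters govern this approach.

**Definition 3** *If $A_1,A_2,\dots$ are the indicator matrices of the classes of a ranking, then its concentration is*
$$\kappa=\Big\|\sum_c A_c^2/\|A_c\|^2\Big\|_2 .$$

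The concentration is at most the number of classes. Testing with $u$ shows that it is at least $1-1/n$.

Suppose that each class $c$, of size $N_c$, has at most $\phi\cdot2N_c/n$ pairs at any one object, i.e. at most $\phi$ times the average. Then $\|A_c\|_2\le2\phi N_c/n$. It follows that $\kappa\le\phi^2$, however many classes there are.

**Definition 4** *The eigengap of $\Delta$ is*
$$\mathrm{gap}_p(\Delta)=\big[\lambda_p(T_\Delta)-\max(\lambda_{p+1}(T_\Delta),0)\big]/v(\Delta).$$

An eigengap follows from the usual reason for choosing the dimension $p$, namely an elbow in the plot of fit against dimension. Let $s_j$ be the infimum of $\sigma_j^2$ over $\mathcal M$, and let $\Delta$ solve Problem (2) with $v(\Delta)=1$. By (1),
$$\max(\lambda_p,0)^2\ge s_{p-1}-s_p,\qquad \max(\lambda_{p+1},0)^2\le s_p-s_{p+1}.$$
Hence $\mathrm{gap}_p(\Delta)\ge\sqrt{s_{p-1}-s_p}-\sqrt{s_p-s_{p+1}}$ whenever the right side is positive.

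Fix $0<\gamma\le1$, and set $\eta=\gamma^{3/2}/20$ and $\beta=3/\gamma$. Let $L$ be the span of the $A_c$. Consider any $\Delta_0\in\mathcal M$ with a positive eigengap. Let $\Pi_0$ project onto the first $p$ eigenvectors of $T_{\Delta_0}$, and define a quadratic form on $L$ by
$$Q(H)=4\beta\,\|H(\Pi_0+uu')\|^2 .$$
Let $L_0\subset L$ be spanned by the eigenvectors of $Q$ whose eigenvalues exceed $1/8$, and let $P$ project onto $L_0$.

The matrices $A_c/\|A_c\|$ form an orthonormal basis of $L$, and $\Pi_0+uu'$ is a projection of rank $p+1$. Hence the trace of $Q$ is at most $4\beta(p+1)\kappa$, and
$$\dim L_0\le96\,(p+1)\,\kappa/\gamma . \tag{6}$$
This bound does not involve $n$. For $0\le\rho\le3/4$ and $Z\in L_0$, define
$$\Psi(\Delta)=r_p(\Delta)^2-\rho\,v(\Delta)^2+4\beta\,\|P(\Delta-\Delta_0)-Z\|^2 .$$

**Lemma 3** *Suppose that $\Delta_0$ is within $\eta$ of some $\Delta^\dagger\in\mathcal M$ with $v(\Delta^\dagger)=1$, $\sigma_p(\Delta^\dagger)\le4/5$, and $\mathrm{gap}_p(\Delta^\dagger)\ge\gamma$. Then $\Psi$ is convex on the ball $\mathcal B=\{\Delta\in L:\|\Delta-\Delta_0\|\le\eta\}$, and its gradient is $2(1+4\beta)$-Lipschitz there.*

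**Proof:** Let $\Delta\in\mathcal B$, and let $T=T_\Delta$ have eigenvalues $\lambda_i$ and orthonormal eigenvectors $q_i$. Since $\|\Delta-\Delta^\dagger\|\le2\eta$, Weyl's inequality gives
$$\lambda_p-\max(\lambda_{p+1},0)\ge\gamma/2 .$$
Also, $\lambda_{p+1}\le r_p(\Delta)\le1$. Hence $0<\lambda_i/(\lambda_i-\lambda_j)\le1+2/\gamma\le\beta$ for $i\le p<j$.

Near $T$ we can write $\Phi=\operatorname{tr}f(\cdot)$, where the smooth function $f$ equals $t^2$ near the first $p$ eigenvalues and vanishes near the others. Let $H\in L$, $G=-JHJ$, and $g_{ij}=q_i'Gq_j$. The Daleckii–Krein formula (Bhatia, 1997, Chapter V) gives
$$\frac12\frac{d^2}{dt^2}\Phi(T+tG)\Big|_{t=0}=\sum_{i,j\le p}g_{ij}^2+2\sum_{i\le p<j}\frac{\lambda_i}{\lambda_i-\lambda_j}\,g_{ij}^2 . \tag{7}$$
Let $\Pi$ project onto $q_1,\dots,q_p$. Because $J\Pi=\Pi$, expression (7) lies between $0$ and $2\beta\|G\Pi\|^2\le2\beta\|H\Pi\|^2$.

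We have $\|T-T_{\Delta_0}\|_2\le\eta$ and $\lambda_p(T_{\Delta_0})-\lambda_{p+1}(T)\ge\gamma/2$. The Davis–Kahan theorem (Bhatia, 1997, Chapter VII) therefore gives $\|\Pi-\Pi_0\|_2\le2\eta/\gamma$. Thus (7) is at most
$$4\beta\|H\Pi_0\|^2+16\beta\eta^2\gamma^{-2}\|H\|^2\le4\beta\|H\Pi_0\|^2+\tfrac18\|H\|^2 .$$

Furthermore, $\|JHJ\|^2\ge\|H\|^2-2\|Hu\|^2$ and $\rho\,v(H)^2\le\frac34\|H\|^2$. By (1), half the second derivative of $\Psi$ in the direction $H$ is at least
$$\tfrac18\|H\|^2-Q(H)+4\beta\|PH\|^2 .$$
This is nonnegative, because the eigenvalues of $Q$ are at most $4\beta$ on $L_0$ and at most $1/8$ on its orthogonal complement. Since (7) is nonnegative, the same half-derivative is at most $(1+4\beta)\|H\|^2$. □

Lemma 3 leads to the strategy in Figure 1. Searching a grid in a few concave directions is an idea that Vavasis (1992) used for quadratic programming. The parameter $\rho$ is Dinkelbach's (1967) device for minimizing a ratio.

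> 1. For each $\Delta_0\in\mathcal N_\eta$ with a positive eigengap, compute $L_0$.
> 2. Choose a grid in $L_0$ that comes within $\epsilon/\sqrt{8\beta}$ of every point of norm at most $\eta$.
> 3. For each grid point $Z$ and each $\rho=(j\epsilon)^2\le3/4$, $j=1,2,\dots$, take $\lceil\epsilon^{-2}\rceil$ gradient projection steps for $\Psi$ on $\mathcal M\cap\mathcal B$. Start from $\Delta_0$ and use step size $1/(2+8\beta)$.
> 4. Return the final iterate with the smallest $\sigma_p$.

Figure 1: A global variable reduction strategy. Any run that meets a point at which $\Psi$ is not differentiable is abandoned.

**Theorem 3** *Given a ranking of concentration $\kappa$ and $\gamma,\epsilon\in(0,1]$, one can compute $\hat\Delta\in\mathcal M$ in time*
$$n^{C(\gamma)}\,(2/\epsilon)^{O(p\kappa/\gamma)}$$
*such that $\sigma_p(\hat\Delta)\le\sigma_p(\Delta)+\epsilon$ for every $\Delta\in\mathcal M$ with $\sigma_p(\Delta)\le4/5$ and $\mathrm{gap}_p(\Delta)\ge\gamma$. In particular, if a global minimizer satisfies these two conditions, then $\sigma_p(\hat\Delta)\le\sigma_p^*+\epsilon$.*

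**Proof:** It suffices to obtain error $2\epsilon$ when $\epsilon\le1/40$. We use Figure 1. Since $\eta\sqrt{8\beta}\le1$, a cubic lattice supplies a grid with $(C/\epsilon)^{\dim L_0}$ points. The running time then follows from (6) and Theorem 1.

Let $\Delta^\dagger$ satisfy the two conditions, scaled so that $v(\Delta^\dagger)=1$. By Lemma 1(a) and Theorem 1, some $\Delta_0\in\mathcal N_\eta$ is within $\eta$ of $\Delta^\dagger$, and this $\Delta_0$ has a positive eigengap. Consider the run in which $Z$ is nearest $P(\Delta^\dagger-\Delta_0)$ and
$$\sigma_p(\Delta^\dagger)+\epsilon\le\sqrt\rho\le\sigma_p(\Delta^\dagger)+2\epsilon .$$
Then $\rho\le3/4$ and $\Psi(\Delta^\dagger)\le-\epsilon^2+\epsilon^2/2$.

By Lemma 3 and the standard estimate for gradient projection (Beck and Teboulle, 2009, Theorem 3.1), the $t$th iterate satisfies
$$\Psi\le\Psi(\Delta^\dagger)+(1+4\beta)\eta^2/t .$$
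Because $(1+4\beta)\eta^2\le1/2$, the final iterate has $\Psi\le0$, hence $r_p^2\le\rho v^2$. It also has $v\ge1-2\eta>0$. Its standardized strain is therefore at most $\sqrt\rho$. □

## 5 Rankings of Noisy Dissimilarities

An untied ranking has $\kappa=(n-1)/2$, so Theorem 3 does not directly give a polynomial bound. For noisy data, we can lower the concentration to a constant by tying the pairs within each $\theta$-block.

**Assumption 1** *The ranking is that of independent random variables $z_{ij}$ with continuous distributions $\nu_{ij}$. If $\nu$ is the average of all $m$ distributions, then for each object $i$,*
$$\frac1{n-1}\sum_{j\ne i}\nu_{ij}\le\phi\,\nu .$$

No geometric model is assumed. For example, choose arbitrary dissimilarities in $[0,1]$ and add independent Laplace errors of scale $t$. Assumption 1 then holds with $\phi=e^{1/t}$.

**Lemma 4** *Fix $\phi$ and $0<b<1/2$, and let $\theta=n^{2b-1}$. Under Assumption 1, for large $n$ and with probability $1-O(1/n)$, the partition into $\theta$-blocks has concentration $O(\phi+1/b)$.*

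**Proof:** Let $d(N)$ be the largest number of pairs that share an object among any $N$ consecutively ranked pairs. Let $N_0=\lfloor n^{1-b}\rfloor$. We first show that, with the stated probability,
$$d(N)\le C(\phi N/n+\log n)\ \text{ for all }N,\qquad d(N_0)\le13/b. \tag{8}$$

Applying the distribution function of $\nu$, we may assume that $\nu$ is uniform on $[0,1]$. Consider the at most $n^4$ intervals whose endpoints are multiples of $1/m$. In one of length $\ell/m$, the expected number of observations is $\ell$, and the expected number at any given object is at most $2\phi\ell/n$.

By Chernoff's bounds, with probability $1-O(1/n)$ every such interval contains at least $\ell/2-C\log n$ observations, and at most $C(\phi\ell/n+\log n)$ at each object. On this event, any $N$ consecutive observations lie in one of these intervals with $\ell\le2N+C'\log n$. This proves the first bound in (8).

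For $N=N_0$ we may take $\ell\le3n^{1-b}$. The expected count at an object is then at most $n^{-b/2}$, so the count reaches $\lceil12/b\rceil$ with probability at most $n^{-6}$. A union bound proves the second bound in (8).

The matrix in Definition 3 is symmetric and nonnegative, so its norm is at most its largest row sum. If $N_{ij}$ is the size of the block that contains $\{i,j\}$, then
$$\kappa\le\max_i\sum_{j\ne i}\frac{d(N_{ij})}{2N_{ij}} .$$
Fix $i$. At most $2d(N_0)$ of its pairs have depth at most $N_0$, and each contributes at most $1/2$.

By (4) and (8), a pair of depth $t>N_0$ contributes at most $C\phi/n+C\log n/(\theta t)$. The first terms sum to at most $C\phi$. At most $2d(N)$ pairs at $i$ have depth in $(N,2N]$. Summing over $N=N_0,2N_0,4N_0,\dots$, we find that the second terms total
$$O\Big(\frac{\log^2n}{\theta}\Big(\frac\phi n+\frac1{N_0}\Big)\Big)=O\big((\phi n^{-2b}+n^{-b})\log^2n\big)=o(1). \qquad□$$

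**Theorem 4** *Fix $p$, $\phi$, $\gamma\in(0,1]$, and $0<b<1/2$. Under Assumption 1, for large $n$ and with probability $1-O(1/n)$, an algorithm that sees only the ranking runs in time polynomial in $n$ and has the following property. If some global minimizer of Problem (2) has eigengap at least $\gamma$, then its output satisfies*
$$\sigma_p(\hat\Delta)\le\sigma_p^*+10\,n^{b-1/2}.$$

**Proof:** Let $\theta=n^{2b-1}$ and $\zeta=2\sqrt\theta$. The $\theta$-blocks form a ranking whose cone is contained in $\mathcal M$. Apply Theorem 3 to this ranking, with parameters $\gamma/2$ and $\zeta$. By Lemma 4, the running time is polynomial with the stated probability.

Let $\Delta$ be the minimizer, with $v(\Delta)=1$. By Lemma 2, the smaller cone contains a matrix $\Delta'$ within $\zeta$ of $\Delta$. For large $n$, Lemma 1(c) and (3) give $\sigma_p(\Delta')\le\sigma_p^*+4\zeta\le4/5$. Weyl's inequality gives $\mathrm{gap}_p(\Delta')\ge\gamma/2$. Hence $\sigma_p(\hat\Delta)\le\sigma_p^*+5\zeta$. □

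## 6 Computational Hardness

We now show that an eigengap alone does not permit the accuracy attained in Theorems 3 and 4.

**Theorem 5** *Fix $p\ge1$ and $b>0$. There is a $\gamma>0$, depending only on $p$, for which the following statements hold even for rankings such that $\sigma_p^*\le4/5$ and every global minimizer has eigengap at least $\gamma$.*

*(a) Finding $\Delta\in\mathcal M$ with $\sigma_p(\Delta)\le\sigma_p^*+n^{-b}$ is NP-hard.*

*(b) Under the exponential time hypothesis, no algorithm attains error $\epsilon$ in time $(n/\epsilon)^{o(\kappa/\log\kappa)}$ on all such rankings of concentration at most $\kappa$.*

*(c) For untied rankings, the task in (a) has no polynomial-time algorithm unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

**Proof:** We reduce from deciding whether a graph on $k\ge2$ vertices has clique number $\omega>\ell$, where $1\le\ell<k$. The intermediate problem is a copositivity test, whose hardness is due to Murty and Kabadi (1987).

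*Step 1: monotone rank-one approximation.* Let $A$ be the adjacency matrix and let $U=\ell A-(\ell-1)1_k1_k'$. Motzkin and Straus (1965) showed that the maximum of $t'At$ over the unit simplex is $1-1/\omega$. Hence the maximum of $t'Ut$ is $1-\ell/\omega$. It is nonpositive if $\omega\le\ell$ and at least $1/k$ otherwise.

Substitute $t_i=y_i-y_{i-1}$, with $y_0=0$. Then $t'Ut=y'W^0y$, where $W^0$ is symmetric with integer entries of magnitude at most $4k$. Replace each index by $4k$ copies, giving $h=4k^2$ indices. Replace each entry $W^0_{ij}$ by a diagonal block whose first $|W^0_{ij}|$ diagonal entries equal its sign and whose other entries vanish.

The resulting symmetric matrix $W$ has entries in $\{-1,0,1\}$. If $\tilde y$ repeats each $y_i$ on its copies, then
$$\|W-\tilde y\tilde y'\|^2=\|W\|^2-2\,t'Ut+\|\tilde y\|^4 .$$
Let $g=(kh)^{-2}$. There are two cases.

- If $\omega\le\ell$, then this quantity is at least $\|W\|^2$ whenever $0\le y_1\le\cdots\le y_k$.
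- If $\omega>\ell$, then it is at most $\|W\|^2-g$ for some $0\le y_1\le\cdots\le y_k\le1$. To see this, multiply a maximizing $t$ by $(kh^2)^{-1/2}$.

*Step 2: the ranking.* Let $w=k^{-a}$ and $N=k^{a'}$. The integer $a$ is large in terms of $p$, and the integer $a'\ge3a$ is large in terms of $p$, $a$, and $b$. We write $O^*(x)$ for a quantity bounded by $k^Cx$, with $C$ depending only on $p$.

There are $p+2$ *heavy* types, each with $N$ objects. They are labeled $o,+,-,2,\dots,p$ and have model points $0,e_1,-e_1,e_2,\dots,e_p$. There are also $h$ *light* types, each with $wN$ objects, indexed by the rows of $W$. Note that $n=\Theta(N)$.

Define a symmetric table $M(y)$ on the types as follows.

- For two heavy types, the entry is the inner product of their model points.
- For a copy of $i$ and the type $\pm$, the entry is $\pm y_i$. For a light type and any other heavy type, it is $0$.
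- For two light types, the entry is that of $W$.

Rank the pairs of objects by $-M(y)$, for any $0<y_1<\cdots<y_k<1$. There are $2k+3$ classes.

Every $\Delta\in\mathcal M$ has disparities $c-M$, where the table $M$ takes the values
$$-l_-\le-y_k^-\le\cdots\le-y_1^-\le0\le y_1^+\le\cdots\le y_k^+\le l_+$$
in place of $-1,-y_k,\dots,y_k,1$. Let $\tilde M$ expand this table to an $n\times n$ matrix, including its diagonal. Let $\Theta$ be the diagonal matrix of within-type disparities. Then
$$T_\Delta=J\tilde MJ+J\Theta J. \tag{9}$$

Let $V>0$ be the sum of squared deviations from their mean of the heavy–heavy entries of $M(y)$. It depends only on $p$. If $l_\pm=1+O^*(\sqrt w)$, then
$$v(\Delta)^2=N^2\big(V+O^*(\sqrt w)\big). \tag{10}$$

*Step 3: an upper bound.* Take the disparities $1-M(y)$, with $0\le y_1\le\cdots\le y_k\le1$. Place heavy objects at their model points and copies of $i$ at $y_ie_1$. The Gram matrix of these points differs from $\tilde M$ only between light objects. By (9),
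$$r_p(\Delta)\le wN\|W-\tilde y\tilde y'\|+2\sqrt n .$$
Taking $y=0$ shows that $\sigma_p^*=O^*(w)$ in both cases. If $\omega>\ell$, then Step 1 and (10) give
$$(\sigma_p^*)^2\le(w^2/V)\big(\|W\|^2-g+O^*(\sqrt w)\big). \tag{11}$$

*Step 4: a lower bound.* Let $\sigma_p(\Delta)\le\sigma_p^*+w$, and scale $\Delta$ so that $l_++l_-=2$. Both extreme classes contain $\Omega(N^2)$ pairs, so $v(\Delta)=\Theta(N)$ and $r_p(\Delta)=O^*(wN)$. By Lemma 1(a), the entries of $\Theta$ are $O(\sqrt N)$.

Compress (9), and a nearest member of $\Omega_n(p)$, to the subspace of vectors that are constant on types. This subspace has dimension $h+p+2$, so the compression of $J\Theta J$ has norm $O^*(\sqrt N)$. We obtain scalars $\alpha_s$ and points $x_s\in\Re^p$, indexed by types, whose residuals
$$R_{st}=M_{st}-\alpha_s-\alpha_t-\langle x_s,x_t\rangle$$
satisfy
$$\Big(\sum_{s,t}w_sw_tR_{st}^2\Big)^{1/2}\le r_p(\Delta)/N+O^*(w^{3/2}). \tag{12}$$
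Here $w_s=1$ for heavy types and $w_s=w$ for light types. A translation of the points can be absorbed into the $\alpha_s$, so we assume that $x_o=0$.

Write $\approx$ for equality up to $O^*(\sqrt w)$. By (12), $R_{st}\approx0$ if $s$ or $t$ is heavy. Since $M_{so}=0$ for all $s$, every $\alpha_s\approx0$. Hence $\langle x_s,x_t\rangle\approx M_{st}$ if $s$ or $t$ is heavy.

In particular, $\|x_\pm\|^2\approx l_+$ and $\langle x_+,x_-\rangle\approx-l_-$. The Cauchy–Schwarz inequality gives $l_+\ge1-O^*(\sqrt w)$. Therefore $x_+,x_2,\dots,x_p$ form a basis of $\Re^p$ whose Gram matrix is $\approx l_+I$.

Expanding $x_-$ in this basis gives $l_+\approx\|x_-\|^2\approx l_-^2/l_+$, so $l_+\approx l_-\approx1$. If $s$ and $t$ are copies of $i$ and $j$, then the same expansion gives $\langle x_s,x_t\rangle\approx y_i^+y_j^+$. Thus $R_{st}\approx W_{st}-y_i^+y_j^+$. If $\omega\le\ell$, then Step 1, (10), and (12) yield
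$$(\sigma_p^*)^2\ge(w^2/V)\big(\|W\|^2-O^*(\sqrt w)\big). \tag{13}$$

These estimates also provide the eigengap, in both cases. Let $X$ place heavy objects at their model points and light objects at $0$. Then $\|\tilde M-XX'\|=O^*(\sqrt w\,N)$. The model points affinely span $\Re^p$, so $\lambda_p(JXX'J)=\Omega(N)$. Because $\Theta$ is positive semidefinite, (9) gives $\lambda_p(T_\Delta)=\Omega(N)$. Meanwhile, $\lambda_{p+1}(T_\Delta)\le r_p(\Delta)=O^*(wN)$. Hence $\mathrm{gap}_p(\Delta)\ge2\gamma$ for some $\gamma>0$ that depends only on $p$.

For large $a$, the bounds (11) and (13) are separated by at least $w^2g/(2V)$. For large $a'$, the error $n^{-b}$ is much smaller than this separation. This proves (a).

In these instances, $\kappa\le2k+3$, while $n$ and the reciprocal of the required accuracy are polynomial in $k$. An algorithm as in (b) would thus solve the clique problem in time $2^{o(k)}$. This contradicts the exponential time hypothesis (Impagliazzo, Paturi, and Zane, 2001).

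*Step 5: breaking ties.* Order each class uniformly at random. Let $\Delta$ be any global minimizer for the untied ranking, with $v(\Delta)=1$. Let $\mathrm{av}$ denote averaging over the original classes, and put $\Delta_0=\mathrm{av}(\Delta)$ and $Y=\Delta-\Delta_0$. We show that $Y$ is negligible. Below, $\xi$ denotes a bound of the form $k^Cn^{-1/9}$, where $C$ may depend on $p$ and $a$ but not on $a'$.

Let $t_0=\lceil n^{1/4}\rceil$. With probability $1-O(n^{-1/2})$, the $2t_0$ pairs of depth at most $t_0$ are disjoint.

Let $A_t$ indicate the pairs of depth at most $t$ in one half. Then $A_t-\mathrm{av}(A_t)$ is a centered sum of at most $t$ pair indicators, drawn without replacement from a class of at least $wN^2$ pairs. Each summand has norm at most 2 and variance of norm $O(1/(wn))$. The matrix Bernstein inequality (Tropp, 2012) remains valid without replacement (Gross and Nesme, 2010). With probability $1-O(1/n)$, it gives
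$$\|A_t-\mathrm{av}(A_t)\|_2=O\big((1+\sqrt{t/(wn)})\log n\big)\quad\text{for all }t. \tag{14}$$
Assume that both events occur.

In the notation of Lemma 2, $\Delta-\mu E$ is the sum over both halves of the terms $\pm(a_t-a_{t+1})A_t$. By (5), $a_t\le t^{-1/2}$. Let $Y_1$ be the sum of the terms with $t\le t_0$. Then $\|\mathrm{av}(Y_1)\|\le\xi$, and summing (14) over dyadic ranges of $t>t_0$ gives
$$\|Y-Y_1\|_2\le\xi .$$

The entries of $\Delta_0-\mu E$ are $O(1/n)$, because the extreme classes are large. The entries of $Y_1$ are no larger in magnitude than those of $\Delta-\mu E$. Hence $\|Y_1\|\le\|Y\|+\xi$. Since $Y_1$ is supported on disjoint pairs, $\|Y_1u\|=\|Y_1\|/\sqrt n$. It follows that $\|JYJ-Y\|\le\xi$.

Apply (9) to $\Delta_0$. The matrix $T_1=J\tilde MJ$ has entries $O(1/n)$ and rank at most $h+p+2$. By Lemma 1(a), $\Theta$ has entries $O(n^{-1/2})$, and $\langle\Theta,Y\rangle=0$. The preceding bounds give $|\langle T_{\Delta_0},Y\rangle|\le\xi$, whence
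$$\|T_\Delta\|^2\ge\|T_{\Delta_0}\|^2+\|Y\|^2-\xi .$$

Construct $T_2$ from $T_1$ by setting to zero the rows and columns that meet the support of $Y_1$. In spectral norm, $T_{\Delta_0}$ is within $\xi$ of $T_2$, and $T_\Delta$ is within $\xi$ of $T_2-Y_1$. The latter matrix is block diagonal, and the spectrum of $Y_1$ is symmetric about zero. Thus
$$\Phi(T_\Delta)\le\Phi(T_{\Delta_0})+\tfrac12\|Y\|^2+\xi .$$

Let $s\le1/4$ be the squared minimum for the tied ranking. Because $v(\Delta_0)^2=1-\|Y\|^2$, formula (1) now yields
$$s\ge r_p(\Delta)^2\ge r_p(\Delta_0)^2+\tfrac12\|Y\|^2-\xi\ge s\,(1-\|Y\|^2)+\tfrac12\|Y\|^2-\xi .$$
Hence $\|Y\|^2\le4\xi$, and $\|Y\|\le w^3$ for large $a'$.

By (3), breaking ties lowers the minimum by at most $4w^3$, which preserves the separation of (11) and (13). Step 4 applies to $\Delta_0$, so $\mathrm{gap}_p(\Delta)\ge\gamma$. This proves (c). □

## 7 Discussion

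Eliminating the configuration replaces $np$ coordinates with $m$ disparities, and so appears to enlarge the problem. Under order constraints, it exposes the following structure.

1. At any fixed accuracy, the standardized disparities can be specified with $O(\log n)$ bits. Thus polynomially many classical MDS problems suffice to approximate Problem (2) globally.

2. Near a solution with strain at most $4/5$ and eigengap $\gamma$, only $O(p\kappa/\gamma)$ directions need to be searched. The remaining directions can be left to gradient projection.

3. Under the exponential time hypothesis, the linear dependence of the exponent in Theorem 3 on $\kappa$ is optimal up to a logarithmic factor.

These results have limitations. The exponents are large, and we make no claim that the algorithms are practical as stated. The errors are additive. The ranking must be complete, and tied pairs must receive equal disparities. Theorems 3–5 concern Problem (2), not Kruskal's stress. We have not obtained an unconditional scheme for strain normalized by $\|T_\Delta\|$, which can be much smaller than $v(\Delta)$ when the disparities are nearly additive.

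Two further questions seem natural. The first is whether the cost in Theorem 2 can be reduced to $f(\epsilon)\,\mathrm{poly}(n)$. The second is whether Theorem 4 remains true without an eigengap.
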